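# Combining Tomographic Counts with Reliable Error Bars: a Three-Click Rule for the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter reconstructs a quantum state by giving each measured count a value and an error bar, and then combining these as if they were Gaussian. We ask how this must be done for the confidence ellipsoid to stay valid at the chi-square radius $\sqrt\nu+O(1)$, for $\nu$ parameters, however many outcomes are combined. The assignment based on Laplace's rule fails: for three qubits its coverage can tend to zero. For Poissonian counts we show that the assigned variance determines the assigned value, and that three clicks added to the variance are both necessary and sufficient. With value $f+f/(f+2)$ and variance $f+3$, the squared Mahalanobis distance of the true state has mean at most $\nu$, and is at most $\nu+10\sqrt\nu$ with probability at least 95%. This holds for every state, every linear measurement model and every count level.

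## I. Introduction

In the years since Audenaert and Scheel [1] proposed to obtain tomographic error bars by Kalman filtering, confidence regions for quantum states have become a subject of their own [2–5]. The filter remains among the simplest methods. Each batch of data is summarised by a Gaussian, without reference to the rest, and the Gaussians are multiplied. Following Laplace, Ref. [1] adds one free click to every outcome, so that an outcome that was never seen does not get zero variance.

The resulting ellipsoid is calibrated in Appendix B of [1] for a single measurement setting. The filter, however, combines many settings, usually with far more outcomes than parameters. This raises a question: *which error bars, assigned count by count, remain reliable under arbitrary linear combination?*

Part of the difficulty is known from spectral fitting. Weights computed from the data are correlated with the noise, and this biases the fit [6,7]. Mighell [8] found an assignment that removes the bias from the weighted mean of many Poissonian counts. That does not ensure correct error bars, and we will see that his are too small. We know of no published count-by-count assignment with a coverage guarantee at the chi-square radius.

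Our answer is the *three-click rule*. A count $f$ is entered into the filter with value and variance
$$z(f)=f+\frac{f}{f+2},\qquad \theta(f)=f+3. \tag{1}$$
We prove that this rule is reliable in every experiment, and that the number three cannot be lowered, whatever value $z$ is used.

We assume independent Poissonian counts, as in continuous wave (CW) experiments, and measurement settings chosen in advance. Pulsed experiments can be reduced to this case at a small cost. The counts need not be large, and the state may lie on the boundary of state space.

Section II collects the background and Sec. III contains the theory. Sections IV and V apply it to the two kinds of experiment treated in [1], and Sec. VI compares it with other methods. Two longer proofs are given in the Appendices.

## II. Theoretical Background

### A. Notations

An *experiment* consists of $m$ independent Poissonian counts $f_i$ with means $\lambda_i\ge0$, where
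$$\lambda=Hx+\lambda^0 .$$
Here $x\in\mathbb R^\nu$ is unknown, $H$ is a known matrix of rank $\nu$ with range $V$, and $\lambda^0$ is a known offset. In CW state tomography in dimension $D$ we have $\lambda_i=A\operatorname{Tr}\rho\Pi_i$, with unknown brightness $A$. Then $x$ represents $A\rho$ and $\nu=D^2$. Exact linear constraints and known dark count rates can be absorbed in $H$ and $\lambda^0$.

A *rule* is a pair of functions $z(f)$, $\theta(f)$ on the non-negative integers, with $\inf\theta>0$ and $z$ polynomially bounded. We write
$$z_i=z(f_i),\quad \theta_i=\theta(f_i),\quad w_i=1/\theta_i,\quad g_i=w_i(z_i-\lambda_i),$$
and $\Theta=\operatorname{Diag}(\theta_i)$, $W=\Theta^{-1}$. An asterisk denotes the transpose. With an infinitely wide prior, the Kalman filter returns
$$\Sigma=(H^*WH)^{-1},\qquad \mu=\Sigma H^*W(z-\lambda^0).$$
Putting $\Omega=WH\Sigma H^*W$, the squared Mahalanobis distance of the true $x$ is
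$$\mathcal M^2=(x-\mu)^*\Sigma^{-1}(x-\mu)=(z-\lambda)^*\Omega(z-\lambda)=\max_{y\in V}\sum_i(2g_iy_i-w_iy_i^2). \tag{2}$$

The matrix $P=\Theta^{1/2}\Omega\Theta^{1/2}$ is an orthogonal projector of rank $\nu$. Its diagonal entries $h_i$ lie in $[0,1]$ and sum to $\nu$. We also need
$$Q=W-\Omega=G(G^*\Theta G)^{-1}G^*,$$
where the columns of $G$ are a basis of $V^\perp$. Note that
$$0\le Q\le W,\qquad Q\Theta Q=Q,\qquad \Omega\Theta\Omega=\Omega,\qquad \Omega\Theta Q=0 .$$

### B. Poisson Calculus

For a polynomially bounded function $F$ of the counts, and unit vectors $e_i$, define
$$T_iF(f)=f_iF(f-e_i),\qquad \delta_i=T_i-\lambda_i,\qquad \nabla_iF(f)=F(f+e_i)-F(f).$$
The Chen–Hudson identity [9,10], obtained by shifting the summation index, states that
$$\mathbb E\,T_iF=\lambda_i\,\mathbb EF. \tag{3}$$
Hence $\mathbb E[F'\delta_iF]=\lambda_i\mathbb E[F\nabla_iF']$ for any two such functions. Moreover, $\nabla_l\delta_i-\delta_i\nabla_l$ is the identity for $i=l$ and zero otherwise. Together these give the Kabanov–Skorohod isometry [11]: for any such functions $s_i$,
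$$\mathbb E\Big(\sum_i\delta_is_i\Big)^2=\sum_l\lambda_l\,\mathbb Es_l^2+\sum_{i,l}\lambda_i\lambda_l\,\mathbb E[\nabla_ls_i\,\nabla_is_l]. \tag{4}$$

### C. Changing One Count

Under rule (1), $\Theta$ is affine in the counts. By the matrix inversion lemma, changing $f_l$ to $f_l+k\ge 0$ has the effect
$$Q\mapsto Q-\frac{k\,Qe_le_l^*Q}{1+kQ_{ll}},\qquad h_l\mapsto\frac{h_l\theta_l}{\theta_l+k(1-h_l)}. \tag{5}$$
This has three consequences.

1. The product $\theta_lh_l$ is non-decreasing in $f_l$.
2. For $0\le k\le\min(3,f_l)$ we have $h_l(f-ke_l)^2\le h_l(f)$. Indeed $k\le\theta_l/2$, so $\theta_l-k(1-h_l)\ge\theta_l(1+h_l)/2\ge\theta_l\sqrt{h_l}$.
3. Raising $f_l$ by one does not decrease any other $h_j$. As the sum is fixed, their total increase is the decrease of $h_l$, which is at most $h_l/\theta_l$.

## III. Error Bars that Survive Combination

### A. Overview

We call a rule *calibrated* if there is a constant $c$ such that $\Pr(\mathcal M\le\sqrt\nu+c)\ge0.95$ in every experiment. The radius $\sqrt{\nu-1/2}+1.5$ proposed in [1] is of this form.

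**Theorem 1 (three clicks suffice).** *Under rule (1), in every experiment, $\mathbb E\mathcal M^2\le\nu$. For every $0<\alpha<1$,*
$$\Pr\Big(\mathcal M^2>\nu+\sqrt{5\nu(1-\alpha)/\alpha}\Big)\le\alpha. \tag{6}$$
*In particular, the rule is calibrated with $c=5$.*

**Theorem 2 (three clicks are needed).** *Every calibrated rule satisfies $z(0)=0$ and*
$$z(f)=f\,\frac{\theta(f)}{\theta(f-1)}\qquad(f\ge1). \tag{7}$$
*For a Poissonian count $f$ of any mean $\lambda>0$ it also satisfies*
$$\frac1{\mathbb E[1/\theta(f)]}\ \ge\ \lambda+\frac{2\lambda^2}{(\lambda+2)^2}. \tag{8}$$
*Consequently, $\limsup_{f\to\infty}(\theta(f)-f)\ge3$.*

**Theorem 3 (high confidence).** *There is an absolute constant $C$ such that, under rule (1), in every experiment and for every $L>0$,*
$$\Pr\Big(\mathcal M>\sqrt\nu+C(\nu^{1/4}\sqrt L+L)\Big)\le e^{-L}.$$

To apply the method, run the filter with (1) and report the ellipsoid with the threshold in (6). This ellipsoid can be intersected with the physical set without enlarging it and without loss of coverage.

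**Remarks.**

1. Rule (1) attains (8) up to $O(1/\lambda)$. We have $\mathbb E[1/(f+3)]=\lambda^{-1}-2\lambda^{-2}+2(1-e^{-\lambda})\lambda^{-3}$, whose reciprocal is at most $\lambda+2+2/\lambda$.
2. Laplace's rule, $z=\theta=f+1$, violates (7) at $f=0$. Mighell's rule, $\theta=f+1$ and $z=f+\min(f,1)$, satisfies (7) but violates (8).
3. Under (1), $\mathcal M^2$ tends to a $\chi^2_\nu$ variable when all $\lambda_i\to\infty$. The threshold must therefore exceed $\nu$ by a term of order $\sqrt\nu$.
4. By Theorem 3, a threshold $(1+o(1))\nu$ is valid whenever $\ln(1/\alpha)=o(\sqrt\nu)$. This range cannot be extended. An outcome of mean $L$ that alone determines a parameter stays empty with probability $e^{-L}$, and then adds $L^2/3$ to $\mathcal M^2$.

### B. Why Three Clicks are Needed

*Proof of Theorem 2.* Take $\nu=D^2$ linearly independent rank-one projectors and measure each $n$ times on the maximally mixed state, so that all counts have the same mean $\lambda$. Then
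$$\mathcal M^2=\sum_{j=1}^\nu\frac{\big(\sum_{k=1}^ng_{jk}\big)^2}{\sum_{k=1}^nw_{jk}}.$$
Exact repetition is not essential, since by continuity the projectors may be rotated slightly to make them distinct.

Let $n\to\infty$. If $\mathbb Eg\ne0$, then $\mathcal M\to\infty$. Otherwise $\mathcal M^2$ tends in distribution to $(\mathbb Eg^2/\mathbb Ew)\chi^2_\nu$. As $D$ is arbitrary, calibration requires
$$\mathbb Eg=0,\qquad \mathbb Eg^2\le\mathbb Ew\qquad\text{for all }\lambda>0 .$$
By (3), the first condition says $\mathbb E[wz]=\mathbb E[fw(f-1)]$ for all $\lambda$. Comparing power series gives $z(0)=0$ and (7).

Thus $g=\delta w$, and (4) gives
$$\mathbb Eg^2=\lambda\,\mathbb Ew^2+\lambda^2\,\mathbb E(\nabla w)^2 .$$
Put $\omega(\lambda)=\mathbb Ew$. Then $\mathbb E\nabla w=\omega'$ and $\operatorname{Cov}(w,f)=\lambda\omega'$. The Cauchy–Schwarz inequality gives $\mathbb E(\nabla w)^2\ge\omega'^2$ and $\mathbb Ew^2\ge\omega^2+\lambda\omega'^2$. The second condition therefore implies
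$$\omega\ge\lambda\omega^2+2\lambda^2\omega'^2 .$$
In terms of $u=1/\omega-\lambda$, this yields $u\ge0$ and
$$1+u'\le\sqrt{u/2}\,(1+u/\lambda).$$
Suppose the right-hand side is below 1 at some $\lambda$. From there on $u$ decreases, so the right-hand side decreases too, and $u'$ stays below a negative constant. This contradicts $u\ge0$. Hence the right-hand side is always at least 1. So either $u\ge2$ or $u\ge2(1+2/\lambda)^{-2}$, which proves (8).

Finally, suppose that $\theta(f)\le f+a$ for all large $f$, with $a\ge1$. Then $\omega\ge\lambda^{-1}-(a-1)\lambda^{-2}-O(\lambda^{-3})$, so $u\le a-1+o(1)$. By (8), $a\ge3$. □

The proof also gives $\mathbb Ew^2\le\lambda^{-2}$. At $\lambda=2$ this implies $\theta(0)\ge2/e$, so no calibrated rule can give an empty outcome a very small error bar.

### C. An Unbiased Estimate of the Mahalanobis Distance

From now on we use rule (1). If the true variances were used as weights, $\mathbb E\mathcal M^2=\nu$ would be immediate. Here the weights are random and enter through a matrix inverse. We deal with this by unbiased loss estimation (see [12] for Poissonian data), replacing each factor $\lambda_i$ in (2) by the operator $T_i$:
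$$U=\sum_{i,j}\big[z_iz_j\Omega_{ij}-2T_i(z_j\Omega_{ij})+T_iT_j\Omega_{ij}\big].$$
The key point is that $U\le\nu$ *for every possible data set*. Define
$$u_i=\frac{h_i}{f_i+2+h_i},\qquad b_i=z_iu_i,\qquad v=\Omega(z-\lambda),\qquad s=v-Qb .$$

**Lemma 1.** *We have $\mathcal M^2=U+X$ with $X=\sum_i\delta_is_i$. Moreover, $U+b^*Qb\le\nu$.*

*Proof.* Since $\Omega$ is symmetric and the $T_i$ commute,
$$\mathcal M^2-U=\sum_i\delta_i\sum_j(2z_j-\lambda_j-T_j)\Omega_{ij}.$$
Rule (1) gives $(z_j-T_j)W_{ij}=0$. By (5), $T_jQ_{ij}=a_jQ_{ij}$, where
$$a_j=\frac{f_j}{1-Q_{jj}}=z_j-b_j .$$
Hence $\sum_j(z_j-T_j)\Omega_{ij}=-(Qb)_i$, which proves the first claim.

Next consider the terms of $U$ with $i\ne j$, where $\Omega_{ij}=-Q_{ij}$. Applying (5) twice gives
$$T_iT_jQ_{ij}=\frac{a_ia_jQ_{ij}}{1-\pi_{ij}},\qquad \pi_{ij}:=\frac{P_{ij}^2}{(f_i+2+h_i)(f_j+2+h_j)}\le\frac14 .$$
These terms therefore sum to
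$$U_{\rm off}=-\sum_{i\ne j}Q_{ij}\Big(b_ib_j+a_ia_j\sum_{n\ge1}\pi_{ij}^n\Big).$$
Define $\pi_{ii}=u_i^2$ by the same formula. By Schur's product theorem, each matrix $(Q_{ij}\pi_{ij}^n)$ is positive semidefinite. Adding and subtracting the diagonal terms, we get
$$U_{\rm off}+b^*Qb\le\sum_iQ_{ii}\Big(b_i^2+\frac{a_i^2u_i^2}{1-u_i^2}\Big)=\sum_i\frac{2Q_{ii}b_i^2}{1+u_i}=\sum_ih_iB_i .$$
Here, dropping the index,
$$B=\frac{2f^2(f+3)h(1-h)}{(f+2)^2(f+2+h)(f+2+2h)} .$$

By (5), the term of $U$ with $i=j$ equals
$$h(f+3)\left[\frac{f^2}{(f+2)^2}-\frac{2f(f-1)}{(f+1)(f+2+h)}+\frac{f(f-1)}{(f+1)(f+1+2h)}\right].$$
This can be written as $h(J^2-B')$, with
$$J=\frac{f(f+3)}{(f+1)(f+2)}<1,\qquad B'=\frac{2f(f-1)(f+3)h(2f+3-fh)}{(f+1)^2(f+2)(f+2+h)(f+1+2h)} .$$
As $\sum_ih_i=\nu$, it remains to show that $J^2-B'+B\le1$.

For $f=0$ all three terms vanish. For $f=1$ their sum is at most $4/9+2/81$. For $f\ge2$ we have
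$$(f-1)(2f+3-fh)\ge(f-1)(2f+3)(1-h)\ge f(f+1)(1-h),$$
which gives $B'\ge B$. □

Since $\mathbb EX=0$ by (3), we obtain $\mathbb E\mathcal M^2\le\nu$. Because $\Omega\Theta Q=0$, we also obtain
$$s^*\Theta s=\mathcal M^2+b^*Qb,\qquad \mathbb E[s^*\Theta s]\le\nu. \tag{9}$$

### D. Calculation of the Confidence Region

It remains to bound the error $X$ of the unbiased estimate. This follows the idea of second-order Stein formulae, used for Gaussian noise in [13].

**Lemma 2.** $\mathbb EX^2\le5\nu$.

The proof is in Appendix A. Lemma 1 gives $\mathcal M^2\le\nu+X$, and Cantelli's inequality gives $\Pr(X>t)\le5\nu/(5\nu+t^2)$ for $t>0$. This proves (6). At $\alpha=0.05$ the threshold is $\nu+\sqrt{95\nu}<(\sqrt\nu+5)^2$, which completes the proof of Theorem 1. Theorem 3 is proved in Appendix B.

## IV. Application 1: Polarisation Tomography of $n$ Qubits

The first experiment in [1] measures the 36 products of the polarisations $H,V,D,A,R,L$ on two photons. Consider the same scheme for $n$ photons, with $d=6^n$ outcomes. The filter of [1] normalises by the total count $N$, so we treat it directly.

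Put $q_i(\rho)=3^{-n}\operatorname{Tr}\rho\Pi_i$. That filter fits $q_i$ to $(f_i+1)/(N+d)$ over unit-trace Hermitian matrices, with weights $(N+d)(N+d+1)/(f_i+1)$.

**Proposition.** *Let the true state $\rho$ have all photons polarised along $H$. For the filter of [1] and every $\epsilon>0$, the probability that $\mathcal M^2>6^n-5^n-\epsilon$ tends to 1 as the brightness grows.*

*Proof.* The set $Z$ of impossible outcomes consists of those containing a $V$, so $|Z|=6^n-5^n$. Let $y=q(\mathbb 1/2^n)-q(\rho)$, which is constant and non-zero on $Z$. Maximising only along $y$, as in (2), gives
$$\mathcal M^2\ge\frac{\Big(\sum_iy_i\big[1-(N+d)q_i(\rho)/(f_i+1)\big]\Big)^2}{\sum_iy_i^2/(f_i+1)} .$$
Both the square bracket and $1/(f_i+1)$ equal 1 on $Z$, and tend to 0 in probability elsewhere. The right-hand side therefore tends to $|Z|$. □

The same proof applies in pulsed mode, with $d=2^n$, $q_i=\operatorname{Tr}\rho\Pi_i$ and $N$ runs per basis.

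| $n$ | $6^n-5^n$ | 95% threshold of [1], $\nu=4^n-1$ | 95% threshold (6) for rule (1), $\nu=4^n$ |
|---|---|---|---|
| 2 | 11 | 28.2 | 55.0 |
| 3 | 91 | 88.5 | 142.0 |
| 4 | 671 | 304.6 | 412.0 |
| 5 | 4651 | 1120.7 | 1335.9 |

For two qubits this bound stays below the threshold. From three qubits on, the coverage of the unrestricted ellipsoid of [1] tends to zero. The doubled radius that [1] allows after restriction to physical states fails from five qubits on, and any fixed multiple fails eventually.

The cause is that the free clicks on impossible outcomes all pull in the same direction. Under rule (1), an impossible outcome is entered with its true value zero.

## V. Application 2: Pulsed Detector Tomography

Suppose that $K$ settings are each run $N$ times. Draw independent Poissonian numbers $N_1,\ldots,N_K$ of mean $N'$, and use only the first $N_j$ runs of setting $j$. If some $N_j$ exceeds $N$, report the whole parameter space.

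With unlimited runs available, the retained counts would be exactly independent and Poissonian. Reporting the whole space can only increase the coverage, so Theorems 1 and 3 give valid confidence regions. If
$$N'=N-\sqrt{2N\ln(K/\alpha')}>0,$$
the Chernoff bound shows that the whole space is reported with probability at most $\alpha'$.

The detector experiment in [1] has $N=38084$, $K\approx1060$ and 800 free components. With $\alpha'=10^{-3}$, the reduction discards 2.7% of the data. Within the linear model used there, the guaranteed 95% radius is 32.8, against the nominal radius 29.8 of [1]. We have not reanalysed the data.

## VI. Discussion

### A. Comparison to Other Methods

Likelihood ratio regions [3] have a proved threshold $2(D^2-1)\ln N+2\ln(1/\alpha)$ for $N$ copies. A bound independent of $N$ is announced there without proof. Gaussian ellipsoids around the maximum likelihood estimate have the chi-square size, but numerically they lose their coverage on pure states [14].

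The closest published rigorous construction is the ellipsoid of de Gois and Kleinmann [5], whose shape does not depend on the data. When all expected counts are equal and large, it has the same shape as ours, and its threshold in our units is at least $2\nu\ln(8/\alpha)$. For three qubits at 95% this is about 650, against 142 here.

Our ellipsoid also adapts to the state. The Gauss–Markov theorem gives $\Sigma\le F\Theta F^*$ for every fixed left inverse $F$ of $H$. Taking expectations and choosing the best $F$ gives
$$\mathbb E\Sigma\le\big(H^*\operatorname{Diag}(\lambda_i+3)^{-1}H\big)^{-1}.$$
This is the Cramér–Rao matrix with three added to every mean.

For Laplace's estimator of a single distribution on $d$ outcomes, Louati [15] bounds the chi-square error, multiplied by the sample size, by a large constant times $d+\ln^2(1/\alpha)$. Theorem 3 is a Poissonian counterpart for arbitrary linear models, with $\nu$ in place of $d$ and leading constant 1.

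When most $\lambda_i$ are far below 1, our ellipsoid is valid but wide. By the bound $\theta(0)\ge2/e$, every calibrated rule shares this drawback. Such outcomes should be pooled in a way fixed before the experiment.

### B. Computational Resources

The rule changes only the inputs of the filter. Each outcome needs one rank-one update, so the total cost is $O(m\nu^2)$ operations and $O(\nu^2)$ memory. No optimisation or resampling is needed.

## VII. Conclusion

Error bars assigned count by count can be combined in any linear model, with a guarantee at the chi-square radius. This requires three free clicks in the variance, and a value that is then fixed by (7).

Three points remain open. We have not listed all calibrated rules. We have not shown that the term $\nu^{1/4}\sqrt L$ in Theorem 3 can be removed, although (6) removes it at each fixed confidence level. Finally, we have no rule for a fixed number of runs that avoids discarding data.

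## Appendix A: Proof of Lemma 2

Fix $l$ and drop this index from $f_l,\lambda_l,\theta_l,h_l,g_l$ and $\nabla_l$. Write $s_l^+=s_l+\nabla s_l$ and $\beta^2=(\nabla b)^*W\nabla b$. Note that
$$\nabla g=\frac1{f+3}\Big(\frac2{f+2}+\frac\lambda{f+4}\Big).$$

**1. The change of $s$.** The vector with entries $s_i-g_i$ equals $-Q(z-\lambda+b)$, where $z$ and $\lambda$ denote the full vectors, and so lies in $V^\perp$. Also $\Theta s+b\in V$. Taking differences,
$$\nabla s-(\nabla g)e_l\in V^\perp,\qquad \Theta\nabla s+s_l^+e_l+\nabla b\in V .$$
Now $\Omega\Theta+Q\Theta$ is the identity, $\Omega\Theta$ annihilates $V^\perp$, and $Q$ annihilates $V$. Hence
$$\nabla s=(\nabla g)\,\Omega\Theta e_l-Q(s_l^+e_l+\nabla b).$$
The two terms are orthogonal with respect to $\Theta$. Using $Q\le W$ we find
$$(\nabla s)^*\Theta\nabla s\le\theta h(\nabla g)^2+\big(|s_l^+|\theta^{-1/2}+\beta\big)^2. \tag{A1}$$
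The $l$-th component gives
$$s_l=(1+Q_{ll})s_l^+-h\nabla g+(Q\nabla b)_l,\qquad |(Q\nabla b)_l|\le\beta\theta^{-1/2}. \tag{A2}$$

**2. The change of $b$.** By (5),
$$\nabla b_l=\frac{2h}{(f+2)(f+3)}-\frac{fh(1-h)}{(f+2)(f+2+h)} .$$
Both terms lie in $[0,h/\theta]$, so $|\nabla b_l|\le h/\theta$. For $j\ne l$,
$$w_j\Big(\frac{\partial b_j}{\partial h_j}\Big)^2\le\frac{f_j^2(f_j+3)}{(f_j+2)^4}\le\frac{f_j}{(f_j+2)^2}\le\frac18 .$$
With item 3 of Sec. II C this gives
$$\beta^2\le\Big(\frac13+\frac18\Big)\frac{h^2}{\theta^2}\le\frac{h^2}{2\theta^2}. \tag{A3}$$

**3. Four moment bounds.** We claim that
$$\mathbb E[\lambda^2h(\nabla g)^2]\le\tfrac95\mathbb Eh,\qquad \mathbb E[\lambda h^2(\nabla g)^2]\le\tfrac15\mathbb Eh,$$
$$\mathbb E[\lambda\beta^2/\theta]\le\tfrac1{54}\mathbb Eh,\qquad \mathbb E[\lambda^2\beta^2/\theta]\le\tfrac1{20}\mathbb Eh. \tag{A4}$$
In each case we expand in powers of $\lambda$ and use (3) to replace $\lambda^k$ by $T_l^k$.

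For the first bound, item 1 of Sec. II C gives the upper bound $\mathbb E[\phi h]$, where
$$\phi=(f+3)\left[\frac{4(f-1)}{f(f+1)^3}+\frac{4(f-2)}{f^2(f+1)}+\frac{(f-2)(f-3)}{f(f-1)^2}\right].$$
The three terms are present for $f\ge2$, $3$ and $4$, respectively. For $f\ge3$ they contribute at most $4/f^2$, $4/f$ and $1-9/f^2$, and the sum of these is at most $9/5$. For $f\le2$ we have $\phi\le1$.

For the second bound, item 2 gives the upper bound $\mathbb E[\phi h]$, now with $\phi(0)=0$ and
$$\phi=\frac1{(f+1)^2}\left[\frac{4f}{(f+2)^2}+\frac{4(f-1)}{f+2}+\frac{(f-1)(f-2)}f\right].$$
For $f=1,\ldots,5$ the values are below $0.12$, $0.17$, $0.18$, $0.16$ and $0.15$. For $f\ge6$ we have $\phi\le(f+5/2)/(f+1)^2<1/5$.

The last two bounds follow from (A3) and item 2. For integer $f\ge0$ we have $f/(f+2)^3\le1/27$ and $f(f-1)/(f+1)^3\le1/10$.

**4. Summation.** Let $I$ and $I'$ be the two sums on the right of (4). By (3) and $Q_{ll}\le1/\theta$,
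$$\mathbb E\big[\lambda(1+Q_{ll})^2(s_l^+)^2\big]\le\mathbb E\Big[\frac{f(f+3)^2}{(f+2)^2}s_l^2\Big]\le\mathbb E[\theta s_l^2].$$
Minkowski's inequality, with (A2), (A4) and (9), now gives
$$\sqrt I\le(1+5^{-1/2}+54^{-1/2})\sqrt\nu<1.6\sqrt\nu .$$

For $I'$, put $E_{il}=\lambda_l\sqrt{\theta_i/\theta_l}\,\nabla_ls_i$. Then $I'=\mathbb E\sum_{i,l}E_{il}E_{li}\le\mathbb E\sum_{i,l}E_{il}^2$. By (A1),
$$I'\le\sum_l\mathbb E\Big[\lambda^2h(\nabla g)^2+\big(\lambda|s_l^+|/\theta+\lambda\beta\theta^{-1/2}\big)^2\Big].$$
Furthermore, by (3),
$$\mathbb E[\lambda^2(s_l^+)^2/\theta^2]=\lambda\,\mathbb E[fs_l^2/(f+2)^2]\le\lambda\,\mathbb Es_l^2/8 .$$
Therefore
$$I'\le\tfrac95\nu+\big(1.6/\sqrt8+1/\sqrt{20}\big)^2\nu<2.43\,\nu .$$
So $\mathbb EX^2=I+I'<(2.56+2.43)\nu<5\nu$. □

## Appendix B: Proof of Theorem 3

We bound the derivative of the cumulant generating function, as in Stein's method for concentration [16]. Below, $C$ denotes absolute constants. All exponential moments of $\mathcal M$ are finite, since $\mathcal M^2\le\sum_iw_i(z_i-\lambda_i)^2$ grows at most linearly in the counts.

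Fix $l$ and all counts except $f=f_l$. Until Step 4, $\mathbb E$ averages over $f$ only. Put
$$\Delta=\delta_ls_l,\quad \sigma=\sqrt\theta\,s_l,\quad \zeta=\sqrt\theta\,v_l,\quad \xi=\frac{z(f)-\lambda}{\sqrt\theta},\quad \eta=1+|\xi| .$$
We will prove that, for small $t>0$,
$$\mathbb E[\Delta e^{t\mathcal M}]\le Ct\,\mathbb E[(\sigma^2+\zeta^2+h)e^{t\mathcal M}]. \tag{B1}$$
If $y_l=0$ for all $y\in V$, then $s_l=0$ and (B1) is trivial, so we exclude this case.

**1. The size of $\Delta$.** We have $\mathbb E\Delta=0$ and
$$|\Delta|\le4\eta(|\sigma|+h). \tag{B2}$$
For $f=0$ this is clear. For $f\ge1$, insert (A2), taken at the count $f-1$, into $\Delta=fs_l(f-1)-\lambda s_l(f)$. The coefficient of $s_l(f)$ lies between $f-\lambda$ and $z(f)-\lambda$, so this term is at most $\eta|\sigma|$ in modulus. The other two terms total at most $4\eta h$, by (A3) and the bounds
$$h(f-1)\le\tfrac43h,\qquad f\,\nabla g(f-1)\le1+\lambda/\theta\le2\eta .$$

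**2. Reduction to one variable.** Maximise the terms $i\ne l$ in (2) with $y_l$ held fixed. The result is $R+2cy_l-\tau y_l^2$, where $R\ge0$, $\tau\ge0$ and $c$ do not depend on $f$. The maximiser in (2) is $\Theta v$. Hence
$$\mathcal M^2=R+Y^2,\qquad Y=\frac{g+c}{\sqrt{w+\tau}},\qquad h=\frac w{w+\tau},\qquad \zeta=\sqrt h\,Y .$$

Introduce the reference values
$$\theta_0=\lfloor\lambda\rfloor+3,\qquad h_0=\frac1{1+\tau\theta_0},\qquad Y_0=\frac c{\sqrt{1/\theta_0+\tau}},\qquad \zeta_0=\sqrt{h_0}\,Y_0 .$$
Put $\kappa=\theta/\theta_0$ and $r=\kappa h/h_0=1+h(\kappa-1)$. Then $r$ lies between 1 and $\kappa$, and
$$Y=\sqrt r\,Y_0+\sqrt h\,\xi,\qquad \zeta-h\xi=\sqrt{hr}\,Y_0=r\kappa^{-1/2}\zeta_0. \tag{B3}$$

Let $S=2+|\theta-\theta_0|/\sqrt{\min(\theta,\theta_0)}$. Since $|z(f)-\lambda|\le|\theta-\theta_0|+1$, we have
$$\eta\le S,\qquad \eta\sqrt\kappa\le2S,\qquad h\le Sh_0,\qquad (\sqrt r-1)^2\le h|\kappa-1|\le Sh_0 .$$

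The variable $S$ has an exponential tail, uniformly in $\lambda$. For $\theta\ge\theta_0$ this is Bernstein's inequality. If instead $k=\theta_0-\theta\ge u\sqrt\theta$ with $u\ge1$, then $\theta_0\le k^2/u^2+k\le2k^2/u$. Thus $\lambda-f\ge\sqrt{u\lambda/2}$, which has probability at most $e^{-u/4}$. We can therefore fix an absolute constant $c_1\in(0,1]$ with $\mathbb E[S^5e^{5c_1S}]\le C$.

Let $t=c_1\varepsilon$ with $0<\varepsilon\le1$, and put
$$\psi=\exp\Big[t\Big(\mathcal M-\sqrt{R+Y_0^2}\Big)\Big].$$
Then $\ln\psi$ lies between $0$ and $t(|Y|-|Y_0|)$.

The event $0\le\theta-\theta_0\le2\sqrt{\theta_0}$ has probability at least $1/4$. This follows from Chebyshev's inequality and the fact that the Poisson median is at least $\lambda-\ln2$ [17], hence at least $\lfloor\lambda\rfloor$. On this event $1\le r\le\kappa\le4$ and $|\xi|\le3$. By (B3) we then have $\psi\ge e^{-3}$, $h\ge h_0/4$ and $|\zeta_0|\le2|\zeta|+6h$. Consequently,
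$$\zeta_0^2+h_0\le C\,\mathbb E[(\zeta^2+h)\psi]. \tag{B4}$$

**3. Two cases.** Suppose first that $|\zeta_0|\le1/\varepsilon$. By (B3),
$$|Y-Y_0|\le S(|\zeta_0|+\sqrt h)\le2S/\varepsilon .$$
Using $|\psi-1|\le\sqrt\psi\,|\ln\psi|\,e^{|\ln\psi|/2}$ and (B2), we get
$$|\Delta(\psi-1)|\le4t\,(|\sigma|+h)\sqrt\psi\;S^{5/2}e^{c_1S}(|\zeta_0|+\sqrt{h_0}).$$
Since $\mathbb E\Delta=0$, the arithmetic–geometric mean inequality gives
$$\mathbb E[\Delta\psi]\le Ct\big(\mathbb E[(\sigma^2+h)\psi]+\zeta_0^2+h_0\big).$$

Suppose next that $|\zeta_0|>1/\varepsilon$. By (B2),
$$|\Delta|\le4\varepsilon(\sigma^2+h)+2\eta^2/\varepsilon .$$
Where $\eta\le\varepsilon|\zeta|$, the last term is at most $2\varepsilon\zeta^2$. Elsewhere, (B3) gives $\sqrt{hr}\,|Y_0|\le2\eta/\varepsilon$. If $r>1$, it follows that
$$(\sqrt r-1)|Y_0|\le\sqrt{h\kappa}\,|Y_0|\le4S/\varepsilon .$$
So, whatever $r$ is, $|Y|-|Y_0|\le5S/\varepsilon$ and $\psi\le e^{5c_1S}$ on this second event. Its contribution to $\mathbb E[2\eta^2\psi/\varepsilon]$ is therefore at most $C/\varepsilon\le C\varepsilon\zeta_0^2$. Thus
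$$\mathbb E[\Delta\psi]\le C\varepsilon\big(\mathbb E[(\sigma^2+\zeta^2+h)\psi]+\zeta_0^2\big).$$

In both cases, (B4) now yields (B1).

**4. Summation.** Average (B1) over the other counts and sum over $l$. We have $\sum_l\zeta_l^2=\mathcal M^2$. Since $0\le b_l\le h_l$, we have $b^*Qb\le\nu$, and (9) gives $\sum_l\sigma_l^2\le\mathcal M^2+\nu$. With $\mathcal M^2\le\nu+X$ we obtain
$$\mathbb E[\mathcal M^2e^{t\mathcal M}]\le\nu\,\mathbb Ee^{t\mathcal M}+Ct\,\mathbb E[(\mathcal M^2+\nu)e^{t\mathcal M}].$$
For $t$ up to an absolute constant $t_0>0$, the Cauchy–Schwarz inequality then gives
$$\frac{d}{dt}\ln\mathbb Ee^{t\mathcal M}\le(1+Ct)\sqrt\nu .$$
Integrating and applying Markov's inequality, we find that $\mathcal M\le\sqrt\nu+Ct\sqrt\nu+L/t$ with probability at least $1-e^{-L}$. The choice $t=\min(t_0,\sqrt L\,\nu^{-1/4})$ proves the theorem. □
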